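# Certified Subgame Margins for Interval Abstractions and Infinitely Nested Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Large imperfect information games are played by computing a coarse strategy in advance and refining it in the subgames that play reaches. Moravčík et al. (2016) proved that, in a finite game, a refinement with non-negative subgame margin does not increase exploitability. A positive margin reduces it if a best response enters the subgame. Their theorem needs the margin to be measured in the real game, although refinements are usually computed in abstractions. It also fails for infinitely many nested refinements.

We address both restrictions for two-player zero-sum games with perfect recall. For an abstraction whose payoffs are intervals, we compute exactly the worst margin over all games that respect the intervals and give the opponent extra payoff-relevant signals and choices. This *certified margin* is maximized by a linear program, or a gadget game, of size linear in the abstraction. If the real subgames have this form, non-negative certified margins give the original guarantee in the real game, with no error term, for any finite number of nested refinements. The same holds for infinitely many refinements and any bounded measurable payoff, provided the intervals leave a common positive slack, however small. Slack that tends to zero is not enough.

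## Introduction

Extensive form games model sequential conflicts with hidden information, from card games to patrolling. Most are too large to solve, so an agent computes a blueprint strategy in a small abstraction and improves it during play. It builds a finer model of the subgame it has reached, solves that model, and may repeat this at every later move.

An opponent can exploit a change inside a subgame by altering his earlier play. Moravčík et al. (2016) control this risk with the subgame margin. This is the smallest decrease of the opponent's best response value over his information sets at the root of the subgame. Their Theorem 1 says that, in a finite two-player zero-sum game with perfect recall, a non-negative margin keeps exploitability from rising. If a best response reaches a root information set $I$, exploitability falls by at least $\pi_{-2}(I)$ times the margin.

Two gaps separate this theorem from the procedure. First, the finer model is still an abstraction, and a positive margin in the model can be negative against the real opponent. Second, in a game without a move limit the agent may refine forever. Every step can then have a positive margin while the strategy actually played is far worse than the blueprint.

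In this paper, we close both gaps for abstractions that come with valid payoff intervals, in a sense defined below.

1. Non-negative certified margins guarantee safety in the real game, and their reach-weighted sum bounds the improvement from below. Infinitely many refinements also need a common slack $\delta>0$ in the intervals (Theorem 1).
2. The certified margin equals the worst real margin consistent with the abstraction, so no larger margin can be certified from the same data (Theorem 2).
3. The passage to infinitely many refinements rests on a limit theorem for arbitrary bounded measurable payoffs. Its summability condition is sharp (Theorems 3 and 4).
4. A linear program and a gadget game, both linear in the size of the abstraction, maximize the certified margin.

The original theorem is the case of a finite game, one refinement and intervals of width zero.

## Previous Work

Safe re-solving is due to Burch, Johanson, and Bowling (2014), and margin maximization to Moravčík et al. (2016). Brown and Sandholm (2017) enlarge the margins by the opponent's earlier mistakes and apply refinement in nested fashion. Kubíček, Lisý, and Sandholm (2026) state the improvement as a reach-weighted sum of margins and use a prior to select among safe refinements. Li and Huang (2026) give a certificate for multiplayer games. These guarantees use best responses in the real subgame.

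When values or abstractions are inexact, the known bounds contain an additive error (Kroer and Sandholm 2014; Brown and Sandholm 2017; Moravčík et al. 2017; Schmid et al. 2023). Solving a finer abstraction can indeed raise exploitability (Waugh et al. 2009). The established remedy leaves the opponent unabstracted (Johanson et al. 2012). Our guarantee is relative to the blueprint, has no additive error, and allows an abstracted opponent.

Several ingredients are borrowed. Games with payoff intervals are the pseudogames of Zhang and Sandholm (2020). Evaluating a new policy and a baseline in the same worst-case model is the robust baseline regret of Petrik, Chow, and Ghavamzadeh (2016), who prove it NP-hard for Markov decision processes with uncertain transitions. Letting the opponent choose a continuation at a depth limit follows Brown, Sandholm, and Amos (2018). Our worst-case game recommends actions one at a time, like the mediator of von Stengel and Forges (2008).

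Continual re-solving is sound in discounted one-sided partially observable games (Horák et al. 2023; Yan et al. 2024). Without discounting, the danger of endless postponement is classical (Dubins and Savage 1965). In games with observed states and actions, it can be avoided by switching plans only for a gain bounded away from zero, so that switching stops almost surely (Flesch et al. 2021; Gimbert and Kelmendi 2022). With hidden information, one unimprovable root information set would block every switch under that rule. Our condition allows zero margins and plans that never stop changing.

## Background and Notation

We consider two-player zero-sum extensive form games with perfect recall. Every history has finitely many actions, but the tree may be infinite. A **play** is a maximal path, and $Z$ is the set of plays. Its measurable sets are generated by the events that the play passes through a given history. The utility of $p_2$ is a bounded measurable function $u:Z\to\mathbb R$, and $p_1$ receives $-u$.

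We refine the strategy of $p_1$. We write $\sigma$ for his behavioral strategies and $\tau$ for those of $p_2$. Reach probabilities are denoted $\pi^{\sigma,\tau}$, and $\pi^\sigma_{-2}$ is the contribution of $p_1$ and chance. A **realization plan** assigns to each action sequence of a player the product of his probabilities along it. Let
$$\operatorname{val}(\sigma)=\inf_\tau \mathbb E^{\sigma,\tau}[-u].$$
The **exploitability** of $\sigma$ is $\sup_{\sigma'}\operatorname{val}(\sigma')-\operatorname{val}(\sigma)$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

### Subgame

A **subgame** $S$ is a set of histories closed under descendants and under the information sets of both players. Its minimal histories are its **roots**. They are partitioned into the root information sets of $p_2$, which we call **cells**. We use two properties of this partition:

- (C1) The histories of a cell share the same sequence of $p_2$'s information sets and actions.
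- (C2) Each information set of $p_2$ in $S$ lies below a single cell.

Under perfect recall, grouping the roots by $p_2$'s sequence has both properties. Cells with $\pi^\sigma_{-2}(I)=0$ are ignored.

For a bounded measurable utility $g$, let $CBV^\sigma_g(I)$ be the supremum of $p_2$'s expected utility against $\sigma$ when play starts at $h\in I$ drawn in proportion to $\pi^\sigma_{-2}(h)$. If $\sigma'$ agrees with $\sigma$ outside $S$, the **margin** at $I$ is
$$m(I)=CBV^\sigma_u(I)-CBV^{\sigma'}_u(I).$$
The subgame margin of Moravčík et al. is $\min_I m(I)$.

**Definition 1.** *A nested refinement consists of subgames $S_1\supseteq S_2\supseteq\cdots$ with empty intersection and strategies $\sigma^0,\sigma^1,\dots$ such that $\sigma^t$ agrees with $\sigma^{t-1}$ outside $S_t$. Each cell of $S_{t+1}$ lies below a single cell of $S_t$. The combined strategy $\sigma^\infty$ agrees with $\sigma^t$ outside $S_{t+1}$, for every $t$.*

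The margins of step $t$ are denoted $m_t$. There are finitely many steps if $S_t$ is eventually empty. Typically $S_t$ is a disjoint union of small subgames that are refined separately, and the agent computes only the one it reaches.

### Abstraction

An **interval abstraction** of $S$ is a finite perfect recall subgame with its own cells and root weights. Each terminal history $z$ carries an interval $[\ell(z),\ell(z)+w(z)]$ for the utility of $p_2$. Each abstract strategy of $p_1$ stands for a strategy in $S$. We assume that the current strategy is among them, as it is when a fine abstraction refines a coarse one.

**Definition 2.** *An extension below an abstract cell is a game obtained from that part of the abstraction as follows.*

1. *Before each decision, $p_2$ receives a signal from a finite set. Its law depends only on his abstract information set and his earlier signals and labels.*
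2. *With each action, he picks a label from a nonempty set, which may be infinite.*
3. *His utility at $z$ is any function of $z$, the signals and the labels with values in $[\ell(z),\ell(z)+w(z)]$.*

*The strategies of $p_1$ and the abstract chance moves ignore signals and labels. A best response value is a supremum over $p_2$'s pure strategies.*

**Definition 3.** *The abstraction is valid if the cells of $S$ can be mapped onto the abstract cells with the following property. For each cell $I$ of $S$, some extension below its image has best response value $CBV^\sigma_u(I)$ against every abstract strategy $\sigma$. The abstraction has slack $\delta$ if it stays valid, with the same map, when any measurable $e:Z\to[0,\delta]$ is added to $u$.*

Three common simplifications fit this definition.

- **Card buckets.** Suppose the card within a bucket is dealt independently of the rest of the abstraction. What $p_2$ learns about it is a signal, and the utility is averaged over what he does not learn.
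- **Merged actions.** Real bets that lead to the same betting tree, and that $p_1$ answers alike, are labels of one abstract bet.
- **Depth limits.** Let $S$ have finitely many roots, and let $p_1$ keep his strategy in a nested subgame $S'$ with $S\setminus S'$ finite. Each strategy of $p_2$ below a cell of $S'$ has a bounded vector of expected utilities, one per history of the cell. Cover these vectors by finitely many boxes of any chosen width, each containing at least one vector. The box is $p_2$'s last abstract action, and his actual continuation is its label.

In each case, raising the upper ends by $\delta$ gives slack $\delta$. If the true chance probabilities differ from the modeled ones, as with card removal, multiply each utility by the ratio of the true to the modeled probability of its history. The model must give every possible history positive probability, and the intervals must cover these products.

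## Refining in an Abstraction with Existing Techniques

### Max-Margin Refinement

One can pick a point in every interval and maximize $\min_I m(I)$ in the resulting game. The real margin is then known only up to an error of the order of the interval widths. It can be negative, and every nested step can add a new loss.

### Pessimistic Bounds

One can instead evaluate $\sigma$ with the lower ends and $\sigma'$ with the upper ends. This is safe, but it charges for uncertainty that affects both strategies equally. It can reject even $\sigma'=\sigma$.

### Discussion

We want to evaluate both strategies in the same unknown game. The difficulty is that the opponent responds to them differently, and both responses depend on that game. It turns out that one kind of comparison is enough. Against $\sigma$, let the opponent copy his response to $\sigma'$ for a random time and then switch to an abstract best response.

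## Our Technique

We first define the certified margin and state its guarantees. We then treat infinite nesting, formulate the linear program, and construct the gadget game. The theorems are proved in Appendix A.

### Certified Margin

Fix an abstract cell $I$ and abstract strategies $\sigma,\sigma'$. For a terminal history $z$ below $I$, put
$$\mu(z)=\frac{\pi^{\sigma}_{-2}(z)}{\pi^\sigma_{-2}(I)},\qquad \mu'(z)=\frac{\pi^{\sigma'}_{-2}(z)}{\pi^\sigma_{-2}(I)}.$$
We identify each sequence of $p_2$ below $I$ with its last action $a$, and write $\emptyset$ for the empty sequence. The predecessor of $a$ is $\operatorname{pre}(a)$, and the sequence leading to $z$ is $a_z$. Let $\mathcal J(a)$ be the information sets of $p_2$ that directly follow $a$, and let $A(J)$ be the actions at $J$.

Run the best response recursion against $\sigma$ with the utilities $\ell$:
$$c(a)=\sum_{z:a_z=a}\mu(z)\ell(z)+\sum_{J\in\mathcal J(a)}c(J),\qquad c(J)=\max_{a\in A(J)}c(a).$$
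The **gap** of $a\in A(J)$ is $\gamma(a)=c(J)-c(a)\ge0$, and $\gamma(\emptyset)=0$. A **copying plan** is a vector $q$ with $q(\emptyset)=1$ and $0\le q(a)\le q(\operatorname{pre}(a))$. Here $q(a)$ is the probability that copying lasts through action $a$.

**Definition 4.** *Certified Margin*

*With $q$ ranging over copying plans and $r$ over realization plans of $p_2$ below $I$,*
$$b(I)=\max_q\min_r\Big\{c(\emptyset)-\sum_a r(a)q(a)\gamma(a)-\sum_z r(a_z)\Big[\mu'(z)\ell(z)+w(z)\big(\mu'(z)-q(a_z)\mu(z)\big)^+\Big]\Big\}.$$

Copying an action costs its gap. In return, the width $w(z)$ is charged only on the probability that the copy fails to match. A real cell inherits the certified margin of its image.

**Theorem 1.** *Consider a nested refinement in a finite or infinite game. Let each $S_t$ be a disjoint union of subgames, each refined in its own valid interval abstraction, with certified margins $b_t(I)\ge0$ at all cells. If there are infinitely many steps, let all the abstractions have a common slack $\delta>0$. Then for every strategy $\tau$ of $p_2$ in the real game,*
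$$\mathbb E^{\sigma^\infty,\tau}[-u]-\operatorname{val}(\sigma^0)\ \ge\ \sum_{t\ge1}\ \sum_{I\text{ cell of }S_t}\pi^{\sigma^\infty,\tau}(I)\,b_t(I).$$
*In particular, $\sigma^\infty$ is no more exploitable than $\sigma^0$. If $\tau$ is a best response to $\sigma^\infty$, exploitability falls by at least the right-hand side.*

To recover the theorem of Moravčík et al., take one step in a finite game and let the abstraction be the subgame itself. Then $w=0$ and $b=m$. If some best response reaches $I$, so does a pure one, and for it $\pi^{\sigma^\infty,\tau}(I)=\pi_{-2}(I)$.

The next theorem shows that the certificate wastes nothing.

**Theorem 2.** *The certified margin $b(I)$ is the minimum, over all extensions below $I$, of the best response value against $\sigma$ minus the best response value against $\sigma'$. If $b(I)<0$, there is a finite game for which the abstraction is valid and in which replacing $\sigma$ by $\sigma'$ increases exploitability.*

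It follows that $b=0$ when $\sigma'=\sigma$. Let $W=\max_z w(z)$. In any extension, a best response value exceeds the abstract one for $\ell$ by an amount in $[0,W]$. Hence a valid abstraction satisfies
$$m(I)-2W\le b(I)\le m(I).\tag{1}$$

### Infinite Nesting

Slack makes the margins survive small changes of the utility. To isolate this property, define the **$\delta$-margin**
$$m_t^\delta(I)=\inf_{e:Z\to[0,\delta]}\Big(CBV^{\sigma^{t-1}}_{u+e}(I)-CBV^{\sigma^t}_{u+e}(I)\Big),$$
where $e$ is measurable. It is nonincreasing in $\delta$ and lies in $[m_t(I)-\delta,\ m_t(I)]$. Let $M_t$ and $M_t^\delta$ be the values of $m_t$ and $m^\delta_t$ at the cell through which the play enters $S_t$. Both are zero if it does not enter.

**Theorem 3.** *Take any nested refinement and any $\tau$, and compute probabilities under $(\sigma^\infty,\tau)$. Suppose that*

*(a) $\mathbb E\sum_t M_t^-<\infty$, and*

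*(b) for almost every play there is a $\delta>0$ with $\sum_t (M_t^\delta)^-<\infty$.*

*Then $\mathbb E[-u]\ge \operatorname{val}(\sigma^0)+\sum_t\mathbb E M_t$ and $\mathbb E[-u]\ge\limsup_t\operatorname{val}(\sigma^t)$.*

This theorem involves no abstraction and no continuity of $u$. The idea is as follows. Suppose the actual play differs noticeably from everything $p_2$ could produce against $\sigma^t$. Then a small bonus, depending on finitely many moves, rewards him for the difference. Margins that survive this bonus must pay for it with later decreases of his value. Since that value is bounded, they cannot keep paying.

Condition (b) cannot be relaxed to any larger schedule of allowed deficits.

**Theorem 4.** *Let $\alpha_t:(0,1]\to[0,\infty)$ be nondecreasing functions. Consider the nested refinements with $m_t(I)\ge0$ and $m_t^\delta(I)\ge-\alpha_t(\delta)$ for all $t$, $I$ and $\delta\in(0,1]$. All of them, in all games, satisfy $\operatorname{val}(\sigma^\infty)\ge\operatorname{val}(\sigma^0)$ if and only if $\sum_t\alpha_t(\delta)<\infty$ for some $\delta$.*

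*Moreover, Theorem 1 fails if its common slack is replaced by any prescribed slacks $\delta_t\in(0,1]$ with $\inf_t\delta_t=0$.*

### Optimization Formulation

Let $x$ be $p_1$'s realization plan in the abstraction, so that $\mu'$ is linear in $x$. Each cell $I$ has its own empty sequence $\emptyset_I$. Continuing the numbering of Moravčík et al., we call the following program LP4.

$$\begin{aligned}
\max_{x,q,y,v,\beta}\quad&\beta\\
\beta&\le c(\emptyset_I)-v(\emptyset_I)&&\text{for all cells }I\\
v(a)&=q(a)\gamma(a)+\sum_{z:a_z=a}\big(\mu'(z)\ell(z)+w(z)y(z)\big)+\sum_{J\in\mathcal J(a)}v(J)&&\text{for all }a\\
v(J)&\ge v(a)&&\text{for all }a\in A(J)\\
y(z)&\ge\mu'(z)-q(a_z)\mu(z),\quad y(z)\ge0&&\text{for all }z\\
&x\text{ is a realization plan},\quad q\text{ is a copying plan}.
\end{aligned}$$

For fixed $x$ and $q$, the least feasible $y$ is the positive part in Definition 4. The least feasible $v$ carries out the optimization over $r$ by backward induction. So LP4 maximizes $\min_I b(I)$, and its size is linear in the abstraction.

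The optimum is non-negative because $\sigma'=\sigma$ is feasible. By (1), in a valid abstraction the real subgame margin of the solution is non-negative and within $2W$ of the best that any abstract strategy attains. One may also require $c(\emptyset_I)\ge v(\emptyset_I)$ at every cell and maximize a weighted sum of these differences, for instance with the prior of Kubíček, Lisý, and Sandholm (2026). Theorem 1 still applies.

### Gadget Game

Large subgames are solved with regret minimization, so we also express LP4 as an extensive form game. We call it Gadget 4.

1. Player $p_2$ picks a cell $I$. Chance draws a root in $I$ in proportion to $\pi^\sigma_{-2}$, and tosses a fair coin that only $p_1$ sees.
2. On heads, the abstraction is played with its usual information sets.
3. On tails, chance makes $p_1$'s moves according to $\sigma$. Player $p_1$ sees only the cell and $p_2$'s information sets and actions. After each action of $p_2$, taken at some $J$, he may stop the game. Then $p_2$ pays $c(J)\,\pi^\sigma_{-2}(I)/\pi^\sigma_{-2}(J)$, which is his best response value at $J$ for $\ell$.
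4. At a terminal history $z$, player $p_2$ is shown $z$ but not the coin, and picks one end of its interval. He receives that amount on heads and pays it on tails.

The gadget has perfect recall and size linear in the abstraction. A strategy of $p_1$ is a pair $(x,q)$, where $q(a)$ is the probability of not stopping up to and including $a$.

**Lemma 5.** *A pair $(x,q)$ is optimal for $p_1$ in Gadget 4 if and only if it is part of an optimal solution of LP4. His value in the gadget is half the optimum of LP4.*

## Examples

**An inexact abstraction.** With probability $1/2$ the game ends with a utility in $[-4,4]$. Otherwise the players move simultaneously, and $p_2$'s utilities are:

| | blueprint | $X$ | $Y$ |
|---|---|---|---|
| sound play | $0$ | $-1$ | $[-5,1]$ |
| blunder | $-3$ | $-1$ | $-1$ |

Let $\sigma'$ play $X$ and $Y$ with probabilities $x$ and $y$. With midpoints, the margin is $\frac12\min(x+2y,\ 3-2x-2y)$. Max-margin refinement picks $x=0$, $y=3/4$ and reports $3/4$, yet real exploitability can rise by $3/8$.

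Pessimistic bounds reject every strategy. Requiring no loss against each fixed opponent strategy allows only the blueprint. The certified margin is $\frac12\min(x-y,\ 3-2x-2y)$, so LP4 plays $X$ and lowers real exploitability by $1/2$.

**Endless refinement.** An intruder is in a building with probability $1/4$. A guard may declare it empty, which wins exactly if it is. He may instead sweep it, which finds a present intruder, and wins, with probability $1/2$. Sweeping forever loses. The blueprint always declares and wins with probability $3/4$.

Each step refines the current decision. If the intruder's posterior probability is $\theta$, one more sweep has margin $\theta/2>0$ and is the unique max-margin choice. The guard therefore never declares and wins with probability only $1/4$. With intervals $[u,u+\delta]$, the certified margin of a sweep is $\theta/2-\delta$. The guard then eventually declares, at some $\theta\le2\delta$, and wins with probability at least $1-2\delta$.

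**The role of signals.** If extensions may not contain signals, the worst margin becomes NP-hard to compute. Let $p_2$ take $1/2$ or enter. If he enters, chance shows him an index $i$ with probability $\lambda_i$. He then takes an unknown utility in $[0,1]$ or lets $p_1$ move, which yields $0$ under $\sigma$ and $1/2$ under $\sigma'$.

Suppose he lets $p_1$ move on a set of indices of mass $\theta$. A worst case puts $0$ on that set and $1$ elsewhere, and he gains $\min(\theta,1-\theta)/2$ over his old best response value. So the worst margin is $-1/4$ exactly when the $\lambda_i$ can be split evenly, which is the PARTITION problem.

## Conclusion

Given valid payoff intervals, the certified margin carries the guarantee of max-margin refinement from an abstraction to the real game. With a common slack, it also carries it to infinitely many refinements. It is the exact worst case for the given abstraction, and its gadget is larger than the abstraction by only a constant factor.

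The intervals must be supplied, and wide intervals may certify no improvement. For depth limits we showed that suitable boxes exist, but not that they are few or easy to find. For a finite game solved without abstraction, our bound is the known one. We have not run experiments.

## Appendix A: Proofs

### Proof of Theorem 2

Multiply the recursion for $c(a)$ by $r(a)$ and sum over $a$. Since $r$ is a realization plan, this gives
$$\sum_z r(a_z)\mu(z)\ell(z)=c(\emptyset)-\sum_a r(a)\gamma(a).\tag{2}$$
For vectors $s$ with $0\le s(z)\le w(z)r(a_z)$, define
$$L(q;r,s)=\Big[c(\emptyset)-\sum_a r(a)q(a)\gamma(a)+\sum_z q(a_z)\mu(z)s(z)\Big]-\Big[\sum_z\mu'(z)\big(r(a_z)\ell(z)+s(z)\big)\Big].$$
Minimizing over $s$ gives the expression in Definition 4, so $b(I)=\max_q\min_{r,s}L$.

*Every extension has margin at least $b(I)$.* Fix an extension, an optimal $q$, and a pure strategy $\tau'$ of $p_2$. Let $r(a)$ be the probability, over the signals alone, that $\tau'$ plays the sequence $a$ when presented with the information sets along it. This is a realization plan.

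The probability of reaching $z$ with given signals factors into $\mu'(z)$, or $\mu(z)$, and a term that does not involve $p_1$. So the mean utility given $z$ does not depend on $p_1$'s strategy. Let $s(z)$ be $r(a_z)$ times the excess of this mean over $\ell(z)$. Against $\sigma'$, the strategy $\tau'$ earns the second bracket of $L$.

Against $\sigma$, let $p_2$ play the following finite mixture of pure strategies. When $\tau'$ calls for $a$, he takes it, with its label, with probability $q(a)/q(\operatorname{pre}(a))$. Otherwise he stops copying and takes only actions of gap zero, here and afterwards.

An action of positive gap has realization probability $r(a)q(a)$. By (2), his expectation of $\ell$ is $c(\emptyset)-\sum_a r(a)q(a)\gamma(a)$. Plays that reach $z$ while he is still copying contribute an excess of $q(a_z)\mu(z)s(z)$, and all other excesses are non-negative. So he earns at least the first bracket of $L$.

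The best response value against $\sigma$ therefore exceeds the utility of $\tau'$ against $\sigma'$ by at least $L(q;r,s)\ge b(I)$. Take the supremum over $\tau'$.

*Some extension has margin at most $b(I)$.* The function $L$ is affine in $q$ and in $(r,s)$, and both range over polytopes. By the minimax theorem, there is a pair $(r,s)$ with $L(q;r,s)\le b(I)$ for all $q$.

Build an extension with a single label per action. At $J$, the signal recommends $a\in A(J)$ with probability $r(a)/r(\operatorname{pre}(a))$, and is arbitrary if the denominator is zero. The utility is $\ell(z)+s(z)/r(a_z)$ if $r(a_z)>0$ and every recommendation was obeyed. Otherwise it is $\ell(z)$. Against $\sigma'$, obedience earns the second bracket of $L$.

Take any pure strategy against $\sigma$. Put $q(a)=1$ if it obeys throughout when the recommendations spell out the sequence $a$, and $q(a)=0$ otherwise. This is a copying plan. The strategy's abstract realization plan is at least $r(a)q(a)$ at each $a$, and its expected excess is $\sum_z q(a_z)\mu(z)s(z)$. By (2) and $\gamma\ge0$, it earns at most the first bracket. So the margin is at most $\max_qL(q;r,s)\le b(I)$.

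*The case $b(I)<0$.* Use this extension below $I$, and the utilities $\ell$ below the other cells. Precede the subgame by a chance move that draws a root in proportion to its weight and tells $p_2$ the cell. At every cell except $I$, let him quit for a prize above all the intervals. He always quits there, so the refinement changes $\operatorname{val}$ by $\Pr(I)\,b(I)<0$. ∎

### Proof of Theorem 3

Let $P$ be the law of the play under $(\sigma^\infty,\tau)$, and let $S_0$ be the whole game with a single cell. Let $\mathcal G_t$ consist of the measurable sets that, for each cell of $S_t$, contain all or none of the plays through it. Since cells are nested, these $\sigma$-algebras increase.

For a bounded measurable $g$ and a play through a cell $I$ of $S_t$, put
$$V_t^g=CBV_g^{\sigma^t}(I),\qquad M^g_t=CBV_g^{\sigma^{t-1}}(I)-CBV_g^{\sigma^t}(I),$$
the latter for $t\ge1$. On plays that avoid $S_t$, put $V^g_t=g$ and $M_t^g=0$. Write $V_t=V_t^u$. Let $\mathcal Q_t$ be the set of laws of the play under $(\sigma^t,\tau')$, where $\tau'$ agrees with $\tau$ outside $S_t$. Call a function **finitary** if, for some $n$, it depends only on the first $n$ moves.

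**Step 1: three facts.**
$$\mathbb E V_t^g=\sup_{Q\in\mathcal Q_t}\mathbb E_Q\,g.\tag{3}$$
$$\mathbb E[V^g_{t+1}+M^g_{t+1}\mid\mathcal G_t]\le V^g_t.\tag{4}$$
$$\mathbb E V_N^{g+e}=\mathbb EV_N^g+\mathbb E e\quad\text{for finitary }e\text{ and all large }N.\tag{5}$$

For (3), every $Q\in\mathcal Q_t$ agrees with $P$ on the plays that avoid $S_t$ and on the probability of each root. By (C1), the roots of a reached cell are distributed in proportion to $\pi_{-2}$. By (C2), $p_2$ can play $\varepsilon$-optimally below all cells at once.

For (4), fix a reached cell $I$ of $S_t$. Let $p_2$ follow $\tau$ outside $S_{t+1}$ and respond $\varepsilon$-optimally to $\sigma^t$ below each cell of $S_{t+1}$. Outside $S_{t+1}$ we have $\sigma^t=\sigma^\infty$. So, starting from $I$, he earns at least $\mathbb E[V^g_{t+1}+M^g_{t+1}\mid I]-\varepsilon$ against $\sigma^t$. He earns at most $CBV^{\sigma^t}_g(I)$. On plays that avoid $S_t$, both sides of (4) equal $g$.

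For (5), let $e$ depend on the first $n$ moves. There are finitely many histories shorter than $n$, and $S_N$ contains none of them for large $N$. The root through which a play enters $S_N$ then determines $e$. Adding $e$ thus shifts the value of each reached cell $I$ by $\mathbb E[e\mid I]$.

**Step 2: reduction to finitary bonuses.** Put
$$\rho_t=\sup\{\mathbb E e-\mathbb EV_t^e\ :\ e:Z\to[0,1]\text{ finitary}\}\ \ge 0 .$$
We claim that
$$\mathbb Eu\le\mathbb EV_t+(\sup u-\inf u)\,\rho_t.\tag{6}$$
The realization plans of the strategies that agree with $\tau$ outside $S_t$ form a convex set $R$, which is compact in the product topology. Each $r\in R$ gives a law $Q_r\in\mathcal Q_t$. The probability of any history under $Q_r$ is linear and continuous in $r$.

Fix $n$. The functions $e:Z\to[0,1]$ of the first $n$ moves form a finite-dimensional cube. By (3), each of them satisfies $\min_{r\in R}(\mathbb Ee-\mathbb E_{Q_r}e)\le\rho_t$. By the minimax theorem, the set
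$$R_n=\{r\in R:\ \mathbb Ee-\mathbb E_{Q_r}e\le\rho_t\text{ for all such }e\}$$
is nonempty. These sets are closed and decrease in $n$, so some $r$ lies in all of them.

For this $r$ we have $P(B)-Q_r(B)\le\rho_t$ for every finitary event $B$. The monotone class theorem extends this to every measurable $B$. Integrating over the level sets of $u$ and applying (3) gives (6).

**Step 3: $\rho_t\to0$.** Let $\varepsilon_t=\mathbb E\sum_{j>t}M_j^-$, which tends to zero by (a). By (4), the process $V_k-\sum_{j\le k}M_j^-$ is a supermartingale. Hence $\mathbb EV_t+\varepsilon_t$ is nonincreasing and bounded, and $\mathbb EV_t$ has a limit $\bar V$.

Fix $\kappa>0$. By (b) and monotonicity in $\delta$, we can choose $\delta>0$ such that $D_j=(M_j^\delta)^-$ satisfies $P(\sum_jD_j=\infty)<\kappa$. The events
$$B_t=\Big\{\sum_{j>t}D_j>\kappa\delta\Big\}$$
decrease to $\{\sum_jD_j=\infty\}$, so $P(B_t)<\kappa$ for large $t$. Note also that $D_j\le\delta+M_j^-$.

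Fix $t$ and a finitary $e:Z\to[0,1]$. Put $g=u+\delta e$ and $Y_k=(V_k^g-V_k)/\delta\in[0,1]$. A supremum of a sum is at most the sum of the suprema, so $Y_t\le V_t^e$. By (5), $\mathbb EY_N=\mathbb Ee$ for large $N>t$.

Let $T$ be the first $k>t$ with $D_{t+1}+\dots+D_k>\kappa\delta$, or $N$ if that comes earlier. This is a stopping time, and $T=N$ outside $B_t$. Since $M_j^g\ge-D_j$, fact (4) makes $V_k^g-\sum_{j\le k}D_j$ a supermartingale. Optional stopping gives
$$\mathbb EV_T^g\le\mathbb EV_t^g+\mathbb E\sum_{t<j\le T}D_j\le\mathbb EV_t^g+\kappa\delta+\delta P(B_t)+\varepsilon_t .$$
Optional stopping of the first supermartingale gives $\mathbb EV_T\ge\mathbb EV_N-\varepsilon_t$. Subtracting and dividing by $\delta$, we get
$$\mathbb EY_T\le\mathbb EY_t+\frac{\mathbb EV_t-\mathbb EV_N+2\varepsilon_t}{\delta}+\kappa+P(B_t).$$
Also $\mathbb Ee=\mathbb EY_N\le\mathbb EY_T+P(B_t)$. Letting $N\to\infty$ yields
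$$\mathbb Ee-\mathbb EV_t^e\le\frac{\mathbb EV_t-\bar V+2\varepsilon_t}{\delta}+\kappa+2P(B_t).$$
The right-hand side does not depend on $e$, so $\limsup_t\rho_t\le3\kappa$. As $\kappa$ was arbitrary, $\rho_t\to0$.

**Step 4: conclusion.** By (6), $\mathbb Eu\le\bar V$. Summing (4) gives
$$\mathbb EV_t\le-\operatorname{val}(\sigma^0)-\sum_{j\le t}\mathbb EM_j .$$
The series converges, because its partial sums are bounded above and its negative parts are summable. This proves the first inequality. By (3), $\mathbb EV_t\le-\operatorname{val}(\sigma^t)$, which proves the second. ∎

### Proof of Theorem 1

Validity and Theorem 2 give $m_t(I)\ge b_t(I)\ge0$, so (a) holds. With finitely many steps, (b) is automatic. Otherwise, each abstraction is valid for every $u+e$ with $0\le e\le\delta$. Theorem 2 then gives $m_t^\delta(I)\ge b_t(I)\ge0$, so (b) holds again. Now apply Theorem 3, using
$$\mathbb EM_t=\sum_I\pi^{\sigma^\infty,\tau}(I)\,m_t(I)\ge\sum_I\pi^{\sigma^\infty,\tau}(I)\,b_t(I).\qquad∎$$

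### Proof of Theorem 4

If one of the sums is finite, Theorem 3 applies to every $\tau$.

Suppose all the sums diverge, and put $\eta_k=2^{-k-1}$. Choose $0=n_0<n_1<\cdots$ so that $\sum_t\alpha_t(\eta_k)\ge1$ over each block $n_{k-1}<t\le n_k$. Choose $d_t\in[0,\alpha_t(\eta_k)]$ with sum $1$ in each block.

In the game, only $p_1$ moves. At each stage $1,2,\dots$ he stops or continues. Stopping at $n_k$ pays him $1-2^{-k}$, and every other play pays $0$. Let $S_t$ start at stage $t$. The blueprint stops at every $n_k$ and continues elsewhere, so its value is $1/2$.

Step $t$ in block $k$ lowers the probability of stopping at $n_k$ by $d_t$. This changes the strategy only in $S_t$, and it moves probability $d_t$ from $n_k$ to $n_{k+1}$. Hence
$$m_t=d_t\eta_k\ge0,\qquad m_t^\delta=d_t(\eta_k-\delta).$$
For $\delta\le\eta_k$ the latter is non-negative. For $\eta_k<\delta\le1$ it is at least $-d_t\ge-\alpha_t(\eta_k)\ge-\alpha_t(\delta)$. So the requirements hold, yet $\sigma^\infty$ never stops and has value $0$.

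For the last claim, let $\alpha_t(\delta)$ be $0$ for $\delta\le\delta_t$ and $1$ otherwise. All the sums diverge, so the construction applies. At step $t$ in block $k$, use the abstraction that forces a stop at $n_{k+1}$ and has intervals $[u(z),u(z)+\delta_t]$. It is valid and has slack $\delta_t$. Since $p_2$ has no actions, Definition 4 gives $b_t=d_t(\eta_k-\delta_t)=m_t^{\delta_t}\ge0$. ∎

### Proof of Lemma 5

Given the cell, a strategy of $p_2$ corresponds to a pair $(r,s)$, where $s(z)$ is $w(z)r(a_z)$ times his probability of picking the upper end at $z$. On heads, he receives the second bracket of $L$. On tails, he pays
$$\sum_z q(a_z)\mu(z)\big(r(a_z)\ell(z)+s(z)\big)+\sum_J\sum_{a\in A(J)}r(a)\big(q(\operatorname{pre}(a))-q(a)\big)c(J).$$
Multiplying the recursion for $c(a)$ by $r(a)q(a)$ and summing over $a$ shows that this equals the first bracket of $L$. So $p_1$ receives $L/2$, and the pair $(x,q)$ guarantees him $\frac12\min_I\min_{r,s}L$. This is half the largest $\beta$ that is feasible with $(x,q)$ in LP4. ∎
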